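# A zoom-out method for noisy optimization from paired evaluations, with optimal sample complexity on every graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy objective is often measured through differences, for instance by running two candidates with the same random seed. Suppose that the available comparisons form a finite connected graph with vertex set $V$, and that their errors are independent and sub-Gaussian with known levels. We prove that the worst-case number of comparisons needed to find an $\varepsilon$-optimal vertex with probability $1-\delta\ge 7/8$ is, within universal constant factors,
$$|V|+\rho\,\varepsilon^{-2}\log(1/\delta).$$
Here $\rho$ is the smallest effective-resistance diameter obtainable by spreading a unit budget over the edges. Earlier general bounds lose a factor of up to $\log|V|$. The algorithm minimizes a layered surrogate and refines its data outward from the incumbent. Its analysis rests on a new maximal inequality for equipotential averages of the Gaussian free field, valid on every finite network. As an application, we obtain the exact order of complexity, logarithms included, for Hölder objectives on a cube when the noise of a comparison shrinks as a power of the distance, with exponent at most the Hölder exponent.

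## 1 Introduction

The subject of this paper is the noisy global optimization problem
$$\text{minimize } F(x)=\mathbb E_\omega[f(x,\omega)]\quad\text{over } x\in X, \tag{1}$$
where $f$ is an expensive black box and $\omega$ is a random seed. When two evaluations share a seed, the difference $f(x,\omega)-f(y,\omega)$ can be much less noisy than either value, especially if $x$ and $y$ are close. Such common random numbers are widely used in ranking and selection [2] and in Bayesian optimization [3, 4].

We describe the available comparisons by a finite connected graph $(V,E)$ with oriented edges and known noise levels $\sigma_e>0$. The candidates form a subset $X\subseteq V$ with $|X|\ge2$, and $F:V\to\mathbb R$ is arbitrary. A *comparison* along $e=(v,v')$ returns
$$\nabla F(e)+\xi,\qquad \nabla F(e)=F(v)-F(v').$$
The errors are independent across comparisons and $\sigma_e$-sub-Gaussian, meaning that $\mathbb E e^{\theta\xi}\le e^{\theta^2\sigma_e^2/2}$ for all real $\theta$. An ordinary unpaired evaluation is a comparison with an auxiliary vertex at which $F=0$.

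Let $N(\varepsilon,\delta)$ be the smallest budget with which some adaptive, randomized algorithm returns $\hat x\in X$ such that
$$\mathbb P\big(F(\hat x)\le \min_X F+\varepsilon\big)\ge1-\delta$$
for every $F$ and all such errors.

Our starting point is the ProSRS algorithm of Shou and West [1]. It zooms in along a tree of nested domains, fits a surrogate to local data, and occasionally zooms out at random. Their theorem shows that some evaluated point approaches the minimizer. It gives no rate and does not cover the returned point. This leaves open how much effort should go back to the coarse scales, and what it costs to return a good point. For unpaired evaluations of smooth functions, rates are known up to logarithms [12]. With paired evaluations the role of zooming out is unavoidable, because local data determine $F$ only up to an offset, which has to be measured farther out.

The graph model was studied by Di Castro, Gentile and Mannor [5], whose bound for general graphs is of order $|V|\cdot\mathrm{diam}/\varepsilon^2$ times logarithms. Better bounds come from experimental design. A *design* is a probability vector $\lambda$ on $E$. Give edge $e$ the conductance $\lambda_e/\sigma_e^2$, write $R_\lambda$ for effective resistance, and set
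$$\rho=\min_\lambda\ \max_{x,y\in X}R_\lambda(x,y). \tag{2}$$
With Gaussian errors and $n\lambda_e$ comparisons on each edge, least squares estimates $F(x)-F(y)$ with variance $R_\lambda(x,y)/n$. Resistance-based design problems of this kind are convex [23].

The design methods for linear bandits [8, 9] give a budget of order $\rho\,\varepsilon^{-2}\log(|X|/\delta)$, apart from rounding. The method of Katz-Samuels et al. [10] replaces $\rho\log|X|$ by $W^2$, where $W$ is the expected maximum of the least-squares error under the best design for that criterion.

Both bounds pay for accuracy at all candidates at once, and $W^2$ can be as large as $\rho\log|X|$. In general linear models some such loss is necessary: on a $d$-dimensional ball the design value has order $d$, while optimization costs $d^2/\varepsilon^2$ [11]. For unpaired evaluations with equal noise levels, median elimination removes the loss [6, 7]. It works because halving the candidates halves the cost of the next round. On other graphs, halving the candidates may leave $\rho$ almost unchanged (Section 4.1).

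In this work we remove the loss on every graph, which to our knowledge was not known even for general trees. Specifically, we:

1. determine $N(\varepsilon,\delta)$ within universal constants when $X=V$, and up to an additive $O(|V|)$ in general (Theorem 1);
2. give an explicit algorithm that attains this bound;
3. prove the maximal inequality on which the algorithm relies, with no geometric assumption on the network (Theorem 2);
4. deduce sharp bounds for Hölder objectives on continuous domains (Theorem 3).

These results concern a new algorithm and make no claim about ProSRS itself.

Several ingredients are borrowed. Counting the samples spent on misleading estimates, in place of a union bound, is familiar from bandit analyses [13, 14]. Equipotential averages generalize the circle averages of the planar free field [17]. We use standard network theory [15] and, as in [16], replace edges by intervals. The lower bound combines design duality with the usual change of measure [7, 22].

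Section 2 describes the algorithm and Section 3 states the main theorems. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices. Throughout, $c$ and $C$ denote positive universal constants unless stated otherwise, and $a\wedge b=\min(a,b)$.

## 2 The ZoomOut algorithm

After a modest initial experiment, most candidates are estimated well, but the apparent winner is probably one with a large error. Measuring again everything that enters its estimate is too expensive, since there can be many such false winners.

We therefore measure again starting at the incumbent and moving outward, and we continue only while it still looks best. If a poor candidate still looks best, the error must lie in the part of its estimate that has not yet been replaced. We will show that at any fixed edge this is a rare event, even after maximizing over all candidates whose refinement could reach that edge.

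The new measurements have errors of their own, so the same process runs at a sequence of increasing precisions.

### 2.1 Overview of the algorithm

Each edge has a *grade* $\kappa(e)\in\{0,1,2,\dots\}$. For every $k\le\kappa(e)$ it stores the mean $Y_k(e)$ of a separate batch of $\lceil n_k\lambda_e\rceil$ comparisons, where $n_k=8^kn_0$. The design $\lambda$ and the integer $n_0$ are chosen in Section 2.2. Ties are broken by a fixed rule.

> **Algorithm 1 (ZoomOut)**
>
> 1. Collect batch $0$ on every edge and set all grades to $0$.
> 2. For $i=1,\dots,n_0$:
>    - Let the incumbent $x_i$ minimize the surrogate $S$ over $X$ (Section 2.3).
>    - Draw $k\in\{0,1,\dots\}$ with probability $2^{-k-1}$.
>    - If layer $k$ of $x_i$ is nonempty, make one comparison on its frontier edge $e$ and add it to batch $k+1$ of $e$ (Section 2.4). If this completes the batch, set $\kappa(e)=k+1$.
> 3. Draw $J=\lceil\log_2(4/\delta)\rceil$ finalists independently and uniformly from the list $x_1,\dots,x_{n_0}$.
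> 4. Make $\lceil n_0\lambda_e\rceil$ fresh comparisons on every edge, with mean $Y(e)$. Return the finalist $x$ with the smallest value of $\sum_e w_e\nabla g_x(e)Y(e)$.

### 2.2 The design

We need a design with few edges. By a theorem of de Carli Silva, Harvey and Sato [18], for any positive semidefinite $r\times r$ matrices $B_e$ with sum $B$ there are weights $y_e\ge0$, at most $Cr$ of them nonzero, such that $B\preceq\sum_e y_eB_e\preceq2B$.

Take an optimal design $\lambda^*$ in (2). Let $B_e$ be $\lambda_e^*$ times the direct sum of the scalar $1$ and the Laplacian of edge $e$ with conductance $\sigma_e^{-2}$. The weights $y_e\lambda_e^*$ then have total mass at most $2$, and their Laplacian dominates that of $\lambda^*$. Normalizing them gives a design $\lambda$ with at most $C|V|$ edges, whose resistances are at most twice those of $\lambda^*$.

From now on we keep only the connected component of its support that contains $X$, and let $m\le C|V|$ be the number of its edges. Fix a root $o\in X$ and put
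$$w_e=\frac{\lambda_e}{\sigma_e^2},\qquad R=\max_{x\in X}R_\lambda(x,o)\le2\rho,\qquad n_0=\Big\lceil m+\frac{C_0R}{\varepsilon^{2}}\log\frac1\delta\Big\rceil, \tag{3}$$
where $C_0$ is a large universal constant.

### 2.3 The layered surrogate

Let $g_x$ be the voltage produced by a unit current from $x$ to $o$, with $g_x(o)=0$. This is the Green function of the network. It satisfies
$$0\le g_x\le g_x(x)=R_\lambda(x,o),\qquad g_x(y)=g_y(x),$$
and
$$F(x)-F(o)=\sum_e w_e\nabla g_x(e)\,\nabla F(e). \tag{4}$$
The sets $\{g_x>t\}$ serve as nested domains around $x$, so lowering $t$ amounts to zooming out.

Let $g_x^+(e)$ be the larger of the values of $g_x$ at the ends of $e$. With $\max\emptyset=0$ and $t_{-1}(x)=0$, define
$$t_k(x)=\max\{g_x^+(e):\kappa(e)\le k\},\qquad \psi_{x,k}=g_x\wedge t_k(x)-g_x\wedge t_{k-1}(x).$$
We call $\psi_{x,k}$ *layer $k$* of $x$. The layers sum to $g_x$. Layer $k$ vanishes at both ends of every edge of grade less than $k$. Hence the surrogate
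$$S(x)=\sum_{k\ge0}\ \sum_{e:\ \kappa(e)\ge k}w_e\nabla\psi_{x,k}(e)\,Y_k(e) \tag{5}$$
uses only completed batches, and it equals $F(x)-F(o)$ when there is no noise.

### 2.4 Zoom-out strategy

Layer $k$ is *nonempty* if $t_k(x)>t_{k-1}(x)$. Its *frontier edge* is then an edge attaining the maximum that defines $t_k(x)$. This edge has grade exactly $k$. It is the first edge, going outward from $x$, that prevents more precise data from being used.

## 3 Convergence

The main result gives matching bounds on the cost of returning a good point.

**Theorem 1.** *For every finite connected graph, all noise levels $\sigma_e>0$, every $X\subseteq V$ with $|X|\ge2$, every $\varepsilon>0$ and every $0<\delta\le1/8$,*
$$c\Big(|X|+\frac{\rho}{\varepsilon^2}\log\frac1\delta\Big)\ \le\ N(\varepsilon,\delta)\ \le\ C\Big(|V|+\frac{\rho}{\varepsilon^2}\log\frac1\delta\Big).$$
*The upper bound is attained by Algorithm 1. The lower bound holds already for Gaussian errors.*

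*Proof.* See Appendix B. ∎

The term $\rho\,\varepsilon^{-2}\log(1/\delta)$ is the cost of a fixed experiment from which any one difference, named afterwards, can be estimated to accuracy $\varepsilon$. Theorem 1 says that finding the best of all the candidates costs the same, up to a constant.

The upper bound rests on the following inequality.

**Theorem 2.** *Consider a finite connected network with conductances $w_e>0$, root $o$ and Green functions $g_x$. Let $X$ be a set of vertices with $g_x(x)\le R$ for all $x\in X$. Let the variables $\zeta_e$ be independent and $w_e^{-1/2}$-sub-Gaussian, and put $Z(f)=\sum_ew_e\nabla f(e)\zeta_e$. For a vertex $y$ define*
$$M(y)=\sup\big\{|Z(g_x\wedge t)|:\ x\in X,\ 0\le t\le g_x(y)\big\}.$$
*Then for all $\tau\ge0$,*
$$\mathbb P\big(M(y)>C(1+\tau)\sqrt R\big)\le2e^{-\tau^2}.$$

*Proof.* See Appendix A. ∎

When the $\zeta_e$ are Gaussian with variance $1/w_e$, the process $x\mapsto Z(g_x)$ is the Gaussian free field pinned at $o$. The variable $Z(g_x\wedge t)$ is an average of this field along the equipotential $\{g_x=t\}$. The maximum of the field can be of order $\sqrt{R\log|X|}$, and it governs the cover time of the network [19]. In contrast, the maximum over all equipotentials that enclose a given vertex is only of order $\sqrt R$, whatever their centers.

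## 4 Examples

### 4.1 Trees

Suppose the graph is a tree. For a probability vector $p$ on $X$, let $p_e$ be the mass that $e$ separates from $o$. The minimax theorem and the Cauchy–Schwarz inequality give
$$\min_\lambda\max_{x\in X}R_\lambda(x,o)=\max_p\inf_\lambda\sum_e\frac{p_e\sigma_e^2}{\lambda_e}=\max_p\Big(\sum_e\sigma_e\sqrt{p_e}\Big)^2 .$$
Effective resistance is a metric, so $\rho$ lies between this number and twice this number. Theorem 1 thus gives an explicit formula for every tree of nested domains in which a point of each child is compared with a point of its parent.

For example, take the binary tree of depth $L$ with $\sigma_e=2^{-l/2}$ at level $l$, and let the root and the leaves be the candidates. Then $\rho\asymp L^2$. Discarding one leaf from each pair of siblings still leaves $\rho\ge(L-1)^2$.

On this tree the Gaussian width satisfies $W^2\ge L^3/\pi$. Indeed, the expected maximum is convex in the design, so by symmetry we may spread a share $\lambda_l$ evenly over level $l$. Always descending to the child with the larger error then gives an expected maximum of at least $\pi^{-1/2}\sum_l\lambda_l^{-1/2}\ge\pi^{-1/2}L^{3/2}$. Theorem 1 therefore saves a factor of order $L$ for fixed $\delta$ and small $\varepsilon$.

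### 4.2 Continuous domains

Let $\mathcal D\subset\mathbb R^d$ be compact, let $|\cdot|$ be the maximum norm, and fix $0<s\le\alpha\le1$. Assume that
$$|F(x)-F(y)|\le|x-y|^\alpha .$$
Any pair $x,y\in\mathcal D$ can be compared, with an $|x-y|^s$-sub-Gaussian error, and only the difference is observed. The case $s=1$ includes uniformly Lipschitz sample paths, and $s=1/2$ includes Brownian noise. Write $N_{\mathcal D}(\varepsilon,\delta)$ for the corresponding worst-case budget.

**Theorem 3.** *Let $0<\delta\le1/8$.*

*(a) Let $0<h\le1$, and let $V_h$ be a maximal subset of $\mathcal D$ with pairwise distances at least $h$. Suppose $|V_h|\ge2$, and let $\rho_h$ be the value (2) for the complete graph on $X=V_h$ with $\sigma_{xy}=|x-y|^s$. Then, for $\varepsilon=h^\alpha$ and a constant $c_d>0$ depending only on $d$,*
$$N_{\mathcal D}(2\varepsilon,\delta)\le C\frac{\rho_h}{\varepsilon^2}\log\frac1\delta,\qquad N_{\mathcal D}(c_d\varepsilon,\delta)\ge c\frac{\rho_h}{\varepsilon^2}\log\frac1\delta .$$

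*(b) For $\mathcal D=[0,1]^d$ and sufficiently small $\varepsilon$, with constants depending only on $d,\alpha,s$,*
$$N_{\mathcal D}(\varepsilon,\delta)\asymp\frac{\log(1/\delta)}{\varepsilon^2}\times\begin{cases}1,& d<2s,\\ \log^2(1/\varepsilon),& d=1,\ s=1/2,\\ \log(1/\varepsilon),& d=2,\ s=1,\\ \varepsilon^{-(d-2s)/\alpha},& d>2s.\end{cases}$$

*Proof.* See Appendix C. ∎

The two critical cases, where $d=2s$, have different logarithms. On the line, a dyadic tree of comparisons is optimal, with effort allocated as in multilevel Monte Carlo [20]. In the plane, nearest-neighbor comparisons are optimal, because each of them serves all scales at once.

### 4.3 Algorithm cost

Once the design is fixed, an iteration takes a number of arithmetic operations polynomial in $|V|$. This is more than the roughly constant cost per iteration reported for ProSRS.

If $N_{\rm par}$ comparisons can be run at once, we may treat their mean as one comparison with noise level $\sigma_e/\sqrt{N_{\rm par}}$. Theorem 1 then gives
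$$O\Big(|V|+\frac{\rho\log(1/\delta)}{N_{\rm par}\,\varepsilon^2}\Big)$$
parallel rounds. The speedup is therefore linear until the number of rounds falls to order $|V|$.

## 5 Conclusion

We determined the worst-case sample complexity of finding a near-optimal vertex from noisy differences on every finite connected graph, for known sub-Gaussian noise levels. Beyond the cost of touching every vertex, it is set by one resistance parameter and has no logarithm of the number of candidates. A greedy method that zooms out from its incumbent attains the bound.

The constants have not been optimized, and we report no experiments. Unknown noise levels, groups of more than two evaluations per seed, and the smallest possible number of parallel rounds are not treated here.

## Appendix A. Proof of Theorem 2

We bound the metric entropy of the functions in the supremum, uniformly over all networks. By rescaling the conductances we may take $R=1$.

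### A.1 Potentials

Replace each edge $e$ by an interval of length $1/w_e$. Let $H$ consist of the continuous functions on the resulting space that vanish at $o$, are absolutely continuous on each interval, and satisfy $\|f\|^2=\int(f')^2<\infty$. Write $\langle\cdot,\cdot\rangle$ for the corresponding inner product.

The variable $Z(f)$ depends only on the values of $f$ at vertices. By Cauchy–Schwarz, $\sum_ew_e\nabla f(e)^2\le\|f\|^2$, so $Z(f)$ is $\|f\|$-sub-Gaussian. Extend $g_x$ linearly along edges. Then
$$\langle g_x,f\rangle=f(x)\quad\text{and}\quad|f(x)|\le\|f\|\qquad(x\in X,\ f\in H). \tag{6}$$

For nonempty $P\subseteq X\setminus\{o\}$, let $H_P=\operatorname{span}\{g_x:x\in P\}$. These are the functions in $H$ that are linear on edges and harmonic outside $P\cup\{o\}$. The value of such a function at any point is a weighted average of its values on $P\cup\{o\}$, with weights that do not depend on the function.

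The member of $H_P$ that equals $1$ on $P$ attains its maximum there, so its coefficients in the $g_x$ are nonnegative. Normalizing them gives a probability vector $p_P$ and the *equilibrium potential*
$$u_P=\sum_{x\in P}p_P(x)g_x,\qquad 0\le u_P\le\ell_P,\qquad u_P=\ell_P\ \text{on }P .$$
For $Q\subseteq P$, (6) gives $\langle u_P,u_Q\rangle=\ell_P$. Hence
$$\|u_Q-u_P\|^2=\ell_Q-\ell_P. \tag{7}$$
In particular, since $u_{\{x\}}=g_x$, we have $\ell_P\le g_x(x)\le1$ for $x\in P$.

**Lemma A.1.** *Let $u=u_P$ and $0<t\le\ell_P$.*

*(a) There is a probability measure $\mu_{u,t}$ on $\{u=t\}$ such that $\langle u\wedge t,f\rangle=\int f\,d\mu_{u,t}$ for $f\in H$. Moreover, $\|u\wedge t-u\wedge s\|^2=t-s$ for $0\le s\le t$, and*
$$\int f\,(u')^2=\int_0^{\ell_P}\!\!\int f\,d\mu_{u,s}\,ds .$$

*(b) If $v=u_Q$ is any equilibrium potential with $\ell_Q\ge t$, then*
$$\|u\wedge t-v\wedge t\|^2=2\int(u-v)_+\,d\mu_{u,t}.$$

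*(c) If $h\in H_P$, and $\Psi\ge0$ is convex with $\Psi(0)=0$, then*
$$\int\Psi(h)\,d\mu_{u,t}\le\int\Psi(h)\,dp_P .$$

*Proof.* (a) Integrate by parts on $\{u<t\}$, where $u$ is harmonic except at $o$. This gives the representation, with mass at each boundary point equal to the sum of the downhill slopes there. Next,
$$\|u\wedge t-u\wedge s\|^2=\langle u,\,u\wedge t-u\wedge s\rangle=t-s$$
by (6). Taking $s=0$ and $f=u\wedge t$ shows that the total mass is one. The last formula is a change of variables on each edge.

(b) By (a), the left side is $2t-2\int(v\wedge t)\,d\mu_{u,t}$, and $u=t$ on the support of the measure.

(c) Let $\bar h\in H_P$ agree with $\Psi(h)$ on $P$. Jensen's inequality gives $\Psi(h)\le\bar h$ everywhere. The function $u\wedge t-(t/\ell_P)u$ vanishes on $P$, so it is orthogonal to $\bar h$. Therefore
$$\int\bar h\,d\mu_{u,t}=\frac{t}{\ell_P}\langle u,\bar h\rangle=\frac{t}{\ell_P}\int\Psi(h)\,dp_P .\qquad∎$$

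### A.2 Covering the Green functions

Measured against any fixed probability vector, Green functions have few distinct shapes.

**Lemma A.2.** *Let $p$ be a probability vector on $P\subseteq X$, and let $0<\beta\le1$. Then $P$ can be partitioned into at most $17/\beta^2$ classes, within each of which $\|g_x-g_{\tilde x}\|_{L^2(p)}\le\beta$.*

*Proof.* For a point $z$ of the network, put $\Gamma(z)=(g_v(z))_{v\in P}\in L^2(p)$. By symmetry, $\Gamma(x)=g_x|_P$ for $x\in P$. Also
$$\int\|\Gamma'\|_{L^2(p)}^2=\sum_vp(v)\|g_v\|^2\le1 .$$

Choose a maximal family $x_1,\dots,x_K\in P$ whose images are more than $\beta/2$ apart, and set
$$f_i=\big(\beta/4-\|\Gamma-\Gamma(x_i)\|_{L^2(p)}\big)_+ .$$
The sets $\{f_i>0\}$ are disjoint. On them $|f_i'|\le\|\Gamma'\|_{L^2(p)}$, and elsewhere $f_i'=0$ almost everywhere. Hence $\sum_i\int(f_i')^2\le1$.

All but at most one of the $f_i$ vanish at $o$. For each of those, (6) gives $\|f_i\|\ge f_i(x_i)=\beta/4$. Thus $K\le1+16/\beta^2$. Finally, assign each $x\in P$ to an $x_i$ whose image is within $\beta/2$ of $\Gamma(x)$. ∎

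### A.3 Covering the truncated Green functions

We now apply Lemma A.2 repeatedly, each time with the equilibrium measure of the current class. A class either has nearly identical truncations, or its equilibrium level increases by a definite amount.

**Lemma A.3.** *Let $y$ be a vertex, $t>0$ and $0<\eta\le1$. The set $\{g_x\wedge t:\ x\in X,\ g_x(y)\ge t\}$ is a union of at most $(17\eta^{-6})^{1+20/\eta}$ sets of diameter at most $4\eta$ in $H$.*

*Proof.* Let $P$ be any nonempty subset of $P_0=\{x\in X:g_x(y)\ge t\}$. Write $u,p,\ell$ for $u_P,p_P,\ell_P$. Since $u$ is an average of the $g_x$,
$$\ell\ge u(y)\ge t .$$
Put $\gamma=\ell-t\in[0,1]$.

Partition $P$ by Lemma A.2, using this $p$ and $\beta=\eta^3$. Fix a class $Q$ and define
$$b(x)=\int(u-g_x)_+\,dp,\qquad b=\max_{x\in Q}b(x).$$
We first prove two inequalities.

For $x\in Q$, we have $u(x)\le g_x(x)$, so (6) gives
$$\|(u-g_x)_+\|^2=\langle u-g_x,(u-g_x)_+\rangle=b(x).$$
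By (6) again, $u-g_x\le\sqrt b$ on $P$. As $u-g_x\in H_P$, it follows that
$$u\le g_x+\sqrt b\quad\text{everywhere}. \tag{8}$$

Next, $u_Q$ is an average of Green functions from $Q$, so $\|u_Q-g_x\|_{L^2(p)}\le\eta^3$ for each $x\in Q$. Also $u\le u_Q$ on $Q$. Using (7),
$$\ell_Q-\ell\ \ge\ \|(u-u_Q)_+\|^2=\int(u-u_Q)_+\,dp\ \ge\ b-\eta^3. \tag{9}$$

There are now three cases.

*Case 1: $b\le2\eta^2$.* By Lemma A.1(b) and (c), for every $x\in Q$,
$$\|g_x\wedge t-u\wedge t\|^2=2\int(u-g_x)_+\,d\mu_{u,t}\le2b\le4\eta^2 .$$
So the truncations from $Q$ have diameter at most $4\eta$.

*Case 2: $2\eta^2<b\le\gamma^2/4$.* Let $x,\tilde x\in Q$, and put $h=g_x-g_{\tilde x}$ and $\chi=\ell-u\ge0$. We use Caccioppoli's identity
$$((\chi h)')^2=h'(\chi^2h)'+h^2(\chi')^2 .$$
The first term on the right integrates to zero by (6), because $\chi$ vanishes at $x$ and $\tilde x$. Lemma A.1(a) and (c) then give
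$$\|\chi h\|^2=\int h^2(u')^2\le\ell\int h^2\,dp\le\eta^6 .$$
On $\{g_x=t\}$, inequality (8) gives $\chi\ge\gamma-\sqrt b\ge\gamma/2$. Hence, by Lemma A.1(b),
$$\|g_x\wedge t-g_{\tilde x}\wedge t\|^2=2\int h_+\,d\mu_{g_x,t}\le\frac4\gamma\big\langle g_x\wedge t,(\chi h)_+\big\rangle\le\frac{4\eta^3}{\gamma}\le2\eta^2 .$$
Here we used $\|g_x\wedge t\|\le1$ and $\gamma\ge2\eta$. Again the diameter is at most $4\eta$.

*Case 3: $b>\max(2\eta^2,\gamma^2/4)$.* By (9),
$$\ell_Q-\ell\ge b/2\ge\max(\eta^2,\gamma^2/8)\ge(\gamma+\eta)^2/18,$$
where the last step uses $(\gamma+\eta)^2\le\frac98\gamma^2+9\eta^2$. Put $z_P=\ell_P-t+\eta\in[\eta,2]$, and define $z_Q$ likewise. Then $z_Q\ge z_P+z_P^2/18$, so
$$\frac1{z_P}-\frac1{z_Q}\ge\frac1{18+z_P}\ge\frac1{20}. \tag{10}$$

Start with $P=P_0$. Keep every class in Case 1 or 2, and repeat the construction on every class in Case 3. Since $0<1/z_P\le1/\eta$, inequality (10) allows at most $20/\eta$ successive occurrences of Case 3. Each partition has at most $17\eta^{-6}$ classes, which gives the stated count. ∎

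### A.4 Completion of the proof

Let $T=\{g_x\wedge t:x\in X,\ 0\le t\le g_x(y)\}$. By Lemma A.1(a), rounding $t$ down to a multiple of $\eta^2$ moves an element of $T$ by at most $\eta$. There are at most $1+\eta^{-2}$ rounded values. Lemma A.3 therefore bounds the covering numbers of $T$ by
$$\log\mathcal N(T,5\eta)\le\frac C\eta\log\frac2\eta\qquad(0<\eta\le1).$$
Consequently $\int_0^\infty\sqrt{\log\mathcal N(T,\eta)}\,d\eta\le C$.

The tail form of Dudley's inequality [21, Theorem 8.1.6] states that a process with sub-Gaussian increments satisfies
$$\sup_{f,\tilde f\in T}|Z(f)-Z(\tilde f)|\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(T,\eta)}\,d\eta+\tau\operatorname{diam}T\Big)$$
with probability at least $1-2e^{-\tau^2}$. Since $0\in T$ and $\operatorname{diam}T\le2$, Theorem 2 follows. ∎

## Appendix B. Proof of Theorem 1

### B.1 Upper bound

Because $n_0\ge m$, we have $\sum_e\lceil n_k\lambda_e\rceil\le2n_k$ for every $k$. The algorithm thus makes at most $5n_0$ comparisons, which by (3) is within the claimed budget. It remains to bound the failure probability. Subtracting a constant, assume $F(o)=0$.

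**Bad edges.** Draw all batches of all edges in advance, and let the algorithm read from this table. This does not change the law of a run. Define
$$Z_k(f)=\sum_ew_e\nabla f(e)\big(Y_k(e)-\nabla F(e)\big),$$
and let $M_k(y)$ be the supremum in Theorem 2 with $Z_k$ in place of $Z$.

Put $\varepsilon_k=2^{-k}\varepsilon/16$. Call a vertex $y$ *$k$-bad* if $M_k(y)>\varepsilon_k$, and call an edge $k$-bad if one of its ends is. These properties depend only on the table.

Theorem 2 applies to $\sqrt{n_k}\,Z_k$, and
$$\varepsilon_k\sqrt{n_k/R}\ge\tfrac1{16}\sqrt{2^kC_0\log(1/\delta)} .$$
For $C_0$ large enough we may therefore take $\tau^2=5\cdot2^k\log(1/\delta)$. Since $\delta\le1/8$, every vertex satisfies
$$\mathbb P(y\text{ is }k\text{-bad})\le2\delta^{5\cdot2^k}\le q_k:=\frac{\delta}{1024}\,32^{-k}. \tag{11}$$

**A poor incumbent has a bad frontier edge.** By (4) and (5), at every iteration
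$$S(x)-F(x)=\sum_kZ_k(\psi_{x,k}).$$
Each layer is a difference of two truncations of $g_x$. Hence
$$|Z_k(\psi_{x,k})|\le2M_k(y)\quad\text{for every vertex $y$ with }g_x(y)\ge t_k(x). \tag{12}$$
This holds for any configuration of grades, however it depends on the data.

Fix a minimizer $x^*$ of $F$ on $X$. Let $A$ be the event that $x^*$ is not $k$-bad for any $k$. By (11), $\mathbb P(A)\ge1-\delta/4$. On $A$, inequality (12) with $x=y=x^*$ shows that at every iteration
$$S(x^*)\le F(x^*)+\sum_k2\varepsilon_k=F(x^*)+\varepsilon/4 .$$

Suppose that $A$ holds and $F(x_i)>F(x^*)+\varepsilon/2$. Since $S(x_i)\le S(x^*)$, we get $S(x_i)-F(x_i)<-\varepsilon/4$. Some nonempty layer therefore has $|Z_k(\psi_{x_i,k})|>2\varepsilon_k$. Apply (12) at the end of its frontier edge where $g_{x_i}=t_k(x_i)$. This shows that the frontier edge is $k$-bad.

**Counting these iterations.** Let $B_k$ be the number of iterations at which layer $k$ of the incumbent is nonempty and has a $k$-bad frontier edge. At each such iteration, the index $k$ is drawn with probability $2^{-k-1}$, independently of the table and the past. When it is drawn, one observation is added to batch $k+1$ of a $k$-bad edge. Each batch is filled at most once, so
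$$2^{-k-1}\,\mathbb E[B_k\mid\text{table}]\le\sum_{e\ k\text{-bad}}\lceil n_{k+1}\lambda_e\rceil .$$
An edge is $k$-bad with probability at most $2q_k$. Therefore
$$\mathbb E B_k\le2^{k+1}\cdot2q_k\cdot2n_{k+1}=2^{-k}\delta n_0/16 .$$
Summing over $k$ and applying Markov's inequality gives $\mathbb P(\sum_kB_k\ge n_0/2)\le\delta/4$. With probability at least $1-\delta/2$, at least half of the incumbents are thus $\varepsilon/2$-optimal.

**Final selection.** In that case, the finalists include an $\varepsilon/2$-optimal point except with probability $2^{-J}\le\delta/4$. Given the finalists, each fresh estimate has a $\sqrt{R/n_0}$-sub-Gaussian error. The probability that any of these errors exceeds $\varepsilon/4$ in absolute value is at most
$$2J\exp\big(-n_0\varepsilon^2/(32R)\big)\le2J\delta^{C_0/32}\le\delta/4$$
for $C_0$ large enough. Outside these failure events, whose total probability is at most $\delta$, the returned point is $\varepsilon$-optimal. ∎

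### B.2 Lower bound

Here we return to the full graph.

**Lemma B.1.** *There are a probability vector $p$ on $X$ and functions $f_x:V\to[0,1]$, for $x$ in its support, such that $f_x(o)=0$, $f_x(x)=1$ and*
$$\sum_xp(x)\,\nabla f_x(e)^2\le4\sigma_e^2/\rho\qquad\text{for every }e\in E .$$

*Proof.* For a design $\lambda$, use the positive conductances $(\lambda_e+1/|E|)/\sigma_e^2$. Then $g_x(x)$ is a smooth function of $\lambda$, with partial derivatives $-\nabla g_x(e)^2/\sigma_e^2$.

Choose $\lambda$ to minimize $\max_{x\in X}g_x(x)$, and call the minimum $\rho'$. The weights $\lambda_e+1/|E|$ have total mass $2$, and resistance is a metric, so $\rho\le4\rho'$.

First-order optimality and the minimax theorem give a probability vector $p$ on $\{x\in X:g_x(x)=\rho'\}$ such that $\sum_xp(x)g_x(x)$ has nonnegative derivative toward every other design. Moving toward the design concentrated on $e$ yields
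$$\sum_xp(x)\frac{\nabla g_x(e)^2}{\sigma_e^2}\le\sum_xp(x)\sum_{e'}\lambda_{e'}\frac{\nabla g_x(e')^2}{\sigma_{e'}^2}\le\rho' .$$
Take $f_x=g_x/\rho'$. ∎

Let the errors be Gaussian with variance $\sigma_e^2$, and consider an algorithm that meets the guarantee with budget $n$. Write $\mathbb P_0$ for its law when $F=0$, and $N_e$ for its number of comparisons on $e$.

Success for $F=3\varepsilon f_x$ requires $f_x(\hat x)\le1/3$. Success for $F=-3\varepsilon f_x$ requires $f_x(\hat x)\ge2/3$. For one of these two signs, the failure event therefore has probability at least $1/2$ under $\mathbb P_0$, and at most $\delta$ under the corresponding objective. The chain rule and the data processing inequality for relative entropy give
$$\sum_e\mathbb E_0[N_e]\,\frac{9\varepsilon^2\,\nabla f_x(e)^2}{2\sigma_e^2}\ \ge\ \frac12\log\frac1{4\delta}.$$
Averaging over $p$ and using Lemma B.1,
$$n\ge\frac{\rho}{36\varepsilon^2}\log\frac1{4\delta}\ge\frac{\rho}{108\varepsilon^2}\log\frac1\delta . \tag{13}$$

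Finally, take $F=-2\varepsilon\mathbf 1_{\{x\}}$ with $x\in X$. The run has the same law as under $\mathbb P_0$ until an edge at $x$ is compared. Its success probability is therefore at most the $\mathbb P_0$-probability that $x$ is touched or returned. Summing over $x$ gives $7|X|/8\le2n+1$, so $n\ge3|X|/16$. Together with (13), this proves the lower bound. ∎

## Appendix C. Proof of Theorem 3

### C.1 Part (a)

Under any design, some vertex of $V_h$ has incident edges of total mass at most $2/|V_h|$. Their total conductance is at most $2h^{-2s}/|V_h|$, so
$$\rho_h\ge|V_h|\,h^{2s}/2\ge|V_h|\,\varepsilon^2/2. \tag{14}$$
By maximality, every point of $\mathcal D$ is within $h$ of $V_h$. Hence $\min_{V_h}F\le\min_{\mathcal D}F+\varepsilon$. Theorem 1 and (14) now give the upper bound.

For the lower bound we extend the functions of Lemma B.1 to $\mathcal D$. For $v\in V_h$ and $z\in\mathcal D$, put
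$$a_v(z)=\big(h+\operatorname{dist}(z,V_h)-|z-v|\big)_+,\qquad \phi_v=a_v\Big/\sum_{v'}a_{v'} .$$
The denominator is at least $h$, and $\phi_v(z)=0$ unless $|z-v|<2h$. At each point, the number of nonzero terms is bounded in terms of $d$. So each $\phi_v$ is $O_d(1/h)$-Lipschitz. Also $\phi_v(v')=\mathbf 1\{v=v'\}$ on $V_h$.

Let $\Phi$ map $V_h$ into a normed space, with $\|\Phi(v)-\Phi(v')\|\le A|v-v'|^\beta$ for some $0<\beta\le1$. Its extension $\Phi(z)=\sum_v\phi_v(z)\Phi(v)$ satisfies
$$\|\Phi(z)-\Phi(z')\|\le K_dA|z-z'|^\beta, \tag{15}$$
where $K_d$ depends only on $d$. To see this when $|z-z'|\le h$, subtract the value at a nearby point of $V_h$ and use the Lipschitz bound on the weights. When $|z-z'|>h$, the difference is an average of terms $\Phi(v)-\Phi(v')$ with $|v-v'|\le5|z-z'|$.

Apply (15) to each $f_x$, with $\beta=\alpha$ and $A=h^{-\alpha}$. With $\varepsilon'=\varepsilon/(3K_d)$, the objectives $\pm3\varepsilon'f_x$ then satisfy the Hölder condition on $\mathcal D$.

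Apply (15) also to the map $v\mapsto(f_x(v))_x\in L^2(p)$, with $\beta=s$ and $A=2/\sqrt{\rho_h}$. The conclusion of Lemma B.1 then holds for every pair in $\mathcal D$, with $\rho_h/K_d^2$ in place of $\rho$. The argument for (13) gives
$$N_{\mathcal D}(\varepsilon',\delta)\ge\frac{\rho_h}{108K_d^2\varepsilon'^2}\log\frac1\delta=\frac{\rho_h}{12\varepsilon^2}\log\frac1\delta .\qquad∎$$

### C.2 Part (b)

In this subsection constants may depend on $d,\alpha,s$. Take $h=2^{-L}$ with $L\ge1$, let $V_h=h\mathbb Z^d\cap[0,1]^d$, and let $o=0$. By part (a), it suffices to show that in the four cases $\rho_h$ has order $1$, $L^2$, $L$ and $h^{2s-d}$, respectively.

**Upper bounds.** At level $0$, join the other corners of the cube to $o$. At level $l\ge1$, join each new point of the grid of spacing $2^{-l}$ to a nearest point of the previous grid. Level $l$ has at most $2^{d(l+1)}$ edges, each with noise level $2^{-ls}$.

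Put $a_l=2^{l(d/2-s)}$ and $A=\sum_{l=0}^La_l$, and spread the share $a_l/A$ evenly over level $l$. A path to $o$ uses at most one edge per level, so its resistance is at most $2^dA^2$. This gives the first, second and fourth bounds.

For $d=2$ and $s=1$, use the uniform design on the horizontal and vertical edges of length $h$. Their conductances are of constant order. The square grid has resistance diameter $O(\log(1/h))$ [15], which gives the third bound.

**Lower bounds.** The fourth bound is (14). For the others we use the inequality
$$(f(\theta)-f(o))^2\le R_\lambda(\theta,o)\sum_e\lambda_e\nabla f(e)^2/\sigma_e^2 ,$$
which follows from (4) by Cauchy–Schwarz. For a random vertex $\theta$ and any functions $f_\theta$, it gives
$$\rho_h\ge\frac{\mathbb E\,(f_\theta(\theta)-f_\theta(o))^2}{\max_e\mathbb E\,[\nabla f_\theta(e)^2]/\sigma_e^2}. \tag{16}$$
Taking $\theta=(1,\dots,1)$ and the first coordinate function shows that $\rho_h\ge1$.

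In the two critical cases, take $\theta$ uniform on $V_h$ and $f_\theta(z)=-\log(h+|z-\theta|)$. The numerator in (16) is at least $cL^2$. For grid points $z,z'$ at distance $\Delta\ge h$,
$$|f_\theta(z)-f_\theta(z')|\le\log\Big(1+\frac{\Delta}{h+\min(|z-\theta|,|z'-\theta|)}\Big).$$
Summing over the shells of the grid around $z$ and $z'$ gives
$$\mathbb E\,(f_\theta(z)-f_\theta(z'))^2\le C\int_0^2r^{d-1}\log^2(1+\Delta/r)\,dr .$$
The right side is at most $C\Delta$ when $d=1$, and at most $C\Delta^2L$ when $d=2$. Hence (16) yields $\rho_h\ge cL^2$ for $(d,s)=(1,1/2)$ and $\rho_h\ge cL$ for $(d,s)=(2,1)$. ∎
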